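# Global algorithms for quadratic programming with non-convex constraints whose aggregations have a few negative eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider quadratic programs over a compact convex set in which the objective and any number of constraints may be non-convex. Let $m$ be the number of quadratic functions, and let $r$ be the largest number of negative eigenvalues of a nonnegative combination of their Hessians. The negative eigenvectors can span the whole space even when $r=1$. We first develop a global algorithm that either proves infeasibility or finds a point that is feasible and optimal within a relative tolerance $\epsilon$. For each trial value in a bisection on the objective, it solves $\epsilon^{-O(r\log^2(2mr))}$ convex subproblems, whatever the number of variables. Second, when the Hessians satisfy a trace bound in a common metric, we obtain a bound that is also independent of $m$. Third, for every fixed family of Hessians, with auxiliary linear variables allowed, we show that a deterministic algorithm that accesses the convex set only through convex subproblems needs $\Omega(\epsilon^{-r/2})$ of them in the worst case. In this model, $r$ therefore determines the exponent of $1/\epsilon$ up to logarithmic factors. All bounds assume real arithmetic and exactly solved subproblems.

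**Keywords** Quadratically constrained quadratic programming · Aggregation · Negative eigenvalues · Convex relaxation · Branch-and-bound · Computational complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60

## 1 Introduction

This paper studies the quadratically constrained quadratic program (QCQP)

$$\min\ q_1(x)\quad \text{s.t.}\quad q_i(x)\le 0,\ \ i=2,\dots,m,\qquad x\in\mathcal X, \tag{1}$$

where $q_i(x)=x^TQ_ix+b_i^Tx+\beta_i$, the symmetric matrices $Q_i$ may be indefinite, and $\mathcal X\subset\mathbb R^n$ is a nonempty compact convex set that collects the linear and convex constraints. We write $A[z]=z^TAz$ and let $\operatorname{ind}A$ be the number of negative eigenvalues of $A$. We assume that $\nu=\max_i\operatorname{ind}Q_i\ge1$, since otherwise the problem is convex.

The case $m=1$ is well understood. It is NP-hard already for $\nu=1$ [17]. Vavasis [19] approximated it over polytopes with a number of convex subproblems proportional to $\epsilon^{-\nu/2}$, and Del Pia [9] recently obtained a Turing-model and mixed-integer version of the approximation scheme. Luo, Bai, Lim and Peng [15] achieved the same exponent under convex quadratic constraints. Their ADMBB algorithm lifts the negative directions to variables $t=Cx$ and combines an alternating method with branching on $t$. They closed by asking whether global methods of this kind extend to non-convex quadratic constraints.

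A bound on $\nu$ alone cannot be enough, since the constraints $x_j-x_j^2\le0$ express 0–1 programming. One can branch on the negative eigenvectors of all the constraints; see, for example, [13]. The lifting argument then needs a matrix $C$ with $Q_i+C^TC\succeq0$ for all $i$, and it gives the exponent $\frac12\operatorname{rank}C$, which can be as large as $\frac12\min(n,m\nu)$. Algebraic methods [3,5,11] have an exponent that grows at least linearly with the number of quadratic constraints. Approximation schemes based on covering arguments [2,4] have an exponent that is polynomial in $1/\epsilon$.

We propose to measure non-convexity by the *aggregation index*

$$r=\max_{\lambda\in\mathbb R^m_+}\ \operatorname{ind}\Big(\sum_{i=1}^m\lambda_iQ_i\Big). \tag{2}$$

This is the largest number of negative eigenvalues of a Lagrangian Hessian, and $\nu\le r\le\operatorname{rank}C$ for every $C$ as above. The inertia of aggregations is known to govern the topology of quadratic systems [1] and descriptions of their convex hulls [6,10]. To our knowledge, it has not been shown to govern the complexity of solving them. The difficulty is that the negative eigenspace moves with $\lambda$.

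**Example 1.1** Let $m=n$ and $Q_i=\operatorname{diag}(\gamma_{i1},\dots,\gamma_{in})$, where $\gamma_{ii}=-1$ and, for $i\ne j$, $\gamma_{ij}>0$ and $\gamma_{ij}\gamma_{ji}\ge1$. If the $i$th and $j$th diagonal entries of an aggregation were both negative, then $\lambda_i>\gamma_{ji}\lambda_j$ and $\lambda_j>\gamma_{ij}\lambda_i$, which is impossible. Hence $r=1$, although the negative eigenvectors span $\mathbb R^n$.

Now take $\gamma_{ij}=1$, so that $Q_i=I-2e_ie_i^T$. If all $Q_i+C^TC\succeq0$, then the orthogonal projector $\Pi$ onto $\ker C$ satisfies $\Pi_{ii}\le\frac12$, so $\operatorname{rank}C\ge n/2$. Lifting gives an exponent of at least $n/4$ here, whereas our general algorithm gives $O(\log n)$.

To state the results, write $Q_i=Q_i^+-C_i^TC_i$ using the spectral decomposition. We are given vectors $t_i$ and numbers $\rho_i^0>0$ such that

$$d_i^0(x):=\|C_ix-t_i\|^2\le\rho^0_i\qquad\text{for all }x\in\mathcal X. \tag{3}$$

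For instance, take the center and the squared half-diagonal of a box containing $C_i\mathcal X$. Then $\rho_i^0$ is the usual bound on the gap of the secant relaxation [15, Theorem 3.1]. By bisection on the objective value, problem (1) reduces to the system

$$q_i(x)\le0,\quad i=1,\dots,m,\qquad x\in\mathcal X. \tag{4}$$

To *solve (4) within* $\epsilon\in(0,\frac12]$ means either to report correctly that it has no solution, or to return $y\in\mathcal X$ with $q_i(y)\le\epsilon\rho_i^0$ for all $i$. As in [15], we count convex subproblems, which are solved exactly, and we use real arithmetic with exact eigenvalue decompositions.

Our main result (Theorem 3.2) is that (4) can be solved within $\epsilon$ using

$$\epsilon^{-O\left(r\,\log(2\nu)\,\log(2m\nu)\right)}$$

convex subproblems. The implied constant is absolute, and the algorithm does not need to know $r$. The bound is quasi-polynomial in $m$ and $1/\epsilon$ whenever $r$ is polylogarithmic in them. Conversely, for every fixed family of Hessians, deterministic algorithms that access $\mathcal X$ only through convex subproblems need $\Omega(\epsilon^{-r/2})$ of them (Theorem 5.1).

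The algorithm departs from the usual branch-and-bound scheme in that it does not wait for a relaxation to become tight. At each node it finds a center, and it refines the convexification of each constraint only to a fraction of that constraint's slack at the center. A geometrically weighted average of the centers along one branch then satisfies all the constraints within tolerance. The index $r$ enters through a single inequality (Theorem 2.1), which limits the number of children.

Several tools are borrowed. The penalties $\|Cx-t\|^2$ come from [15]. The centering step adapts the averaged iteration of Cohen, Cousins, Lee and Yang [8] for John ellipsoids and uses weighted analytic centers in the spirit of [12]. The random selection in Theorem 2.1 resembles that of [7]. The branching rule uses the perceptron argument [16], and the lower bound uses a midpoint argument as in [14].

Section 2 presents the centering method, and Section 3 develops the global algorithm. Section 4 treats a subclass for which the dependence on $m$ disappears. Section 5 proves the lower bound, and Section 6 concludes with open questions.

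## 2 An alternating centering method and its properties

In this section we define the relaxations used at the nodes of the search tree and show how to compute a center for each of them.

**Definition 2.1** A *node* consists of a compact convex set $\mathcal F\subseteq\mathcal X$, numbers $\rho_i>0$, and nonnegative convex quadratic functions $d_i$ with quadratic parts $D_i\succeq0$, such that for $i=1,\dots,m$,

$$Q_i+D_i\succeq0,\qquad d_i(x)\le\rho_i\quad\text{and}\quad q_i(x)+d_i(x)\le\rho_i\quad\text{for all }x\in\mathcal F.$$

The *root* has $d_i=d_i^0$, $\rho_i=\rho_i^0$ and $\mathcal F=\{x\in\mathcal X: q_i(x)+d_i^0(x)\le\rho_i^0\ \forall i\}$. By (3), it contains every solution of (4).

Fix a node with $\mathcal F\neq\emptyset$ and define

$$s_i(x)=3\rho_i-q_i(x)-2d_i(x),\qquad M_i=Q_i+2D_i,\qquad A_i=Q_i+\tfrac1{32}D_i .$$

The *slack* $s_i$ is a concave quadratic function with quadratic part $-M_i$, and $s_i\ge\rho_i>0$ on $\mathcal F$. Since $d_i\ge0$, we also have

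$$D_i[x-x']=2d_i(x)+2d_i(x')-4d_i\big(\tfrac{x+x'}2\big)\le4\rho_i\qquad(x,x'\in\mathcal F). \tag{5}$$

For $\lambda>0$ (componentwise), put $H_\lambda=\sum_j\lambda_jM_j$. Each $M_j$ is the sum of the positive semidefinite matrices $Q_j+D_j$ and $D_j$. Hence $\ker H_\lambda$ does not depend on $\lambda$, and all the matrices above vanish on it. Inverses are taken on its orthogonal complement.

For a symmetric matrix $B$, let $B=B^+-B^-$ be its decomposition into positive and negative parts, with $B^\pm\succeq0$. Define

$$B_i(\lambda)=H_\lambda^{-1/2}A_iH_\lambda^{-1/2},\qquad\sigma_i(\lambda)=\operatorname{tr}B_i(\lambda)^- .$$

Since $A_i\succeq Q_i$, the matrix $B_i(\lambda)^-$ has rank at most $\nu$. Let $h_\nu=1+\frac12+\dots+\frac1\nu$.

The numbers $\lambda_i\sigma_i(\lambda)$ play the role of leverage scores. Ordinary leverage scores sum to the dimension, whereas the sum of these is controlled by $r$.

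**Theorem 2.1** *For every $\lambda>0$ we have $\lambda_i\sigma_i(\lambda)\le\nu$ for all $i$, and*

$$\sum_{i=1}^m\lambda_i\sigma_i(\lambda)\le256\,r\,h_\nu .$$

*Proof* Replace each of $Q_i,D_i,M_i,A_i$ by its image under $B\mapsto\lambda_iH_\lambda^{-1/2}BH_\lambda^{-1/2}$. This does not increase the aggregation index. It gives $\sum_iM_i=I$ and turns $\lambda_i\sigma_i(\lambda)$ into $\operatorname{tr}A_i^-$. Since $A_i\succeq Q_i\succeq-M_i\succeq-I$, the nonzero eigenvalues $\mu_{i1}\ge\mu_{i2}\ge\cdots$ of $A_i^-$ are at most $1$. There are at most $\nu$ of them, which proves the first claim.

From now on, consider only the indices with $A_i^-\ne0$. Choose $j_i$ maximizing $j\mu_{ij}$, and put $\mu_i=\mu_{ij_i}$. Then $\mu_{ij}\le j_i\mu_i/j$, so $\operatorname{tr}A_i^-\le h_\nu j_i\mu_i$. It therefore suffices to show that

$$\Sigma:=\sum_ij_i\mu_i\le256\,r .$$

Let $U_i$ have as its columns orthonormal eigenvectors for $\mu_{i1},\dots,\mu_{ij_i}$, so that $U_i^TA_iU_i\preceq-\mu_iI$.

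For a positive semidefinite matrix $P$ we have $2|u^TPy|\le\frac1{63}P[u]+63P[y]$. Applying this to $P=Q_i+D_i$ and to $P=D_i$ gives

$$\begin{aligned}Q_i[u+y]&\le\tfrac{64}{63}(Q_i+D_i)[u]-\tfrac{62}{63}D_i[u]+64(Q_i+D_i)[y]+62D_i[y]\\&\le\tfrac{64}{63}A_i[u]+64M_i[y].\end{aligned} \tag{6}$$

Fix a set $S$ of indices and let $J=\sum_{i\in S}j_i$. For $c=(c_i)_{i\in S}\in\mathbb R^J$, put $z=\sum_{i\in S}U_ic_i$. Using (6) with $u=U_ic_i$ and $y=z-U_ic_i$, we obtain

$$\sum_{i\in S}\frac{Q_i[z]}{\mu_i}\le-\|c\|^2+E[c],\qquad E[c]:=64\sum_{i\in S}\frac1{\mu_i}M_i\Big[\sum_{l\in S\setminus\{i\}}U_lc_l\Big].$$

The form $E$ is positive semidefinite, so at most $\operatorname{tr}E$ of its eigenvalues are $1$ or larger. The right-hand side is thus negative definite on a subspace of dimension at least $J-\operatorname{tr}E$. The map $c\mapsto z$ is injective on that subspace, because the left-hand side vanishes when $z=0$. By (2),

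$$r\ge J-\operatorname{tr}E=\sum_{i\in S}j_i-64\sum_{i,l\in S,\ i\ne l}\frac{\operatorname{tr}(U_l^TM_iU_l)}{\mu_i}.$$

Now put each index $i$ into $S$ independently with probability $\mu_i/128$. Taking expectations and using $\sum_iM_i\preceq I$, we get

$$r\ge\frac{\Sigma}{128}-\frac{64}{128^2}\sum_l\mu_l\sum_{i\neq l}\operatorname{tr}(U_l^TM_iU_l)\ge\frac\Sigma{128}-\frac\Sigma{256}=\frac\Sigma{256}.$$

This completes the proof. □

The next lemma allows us to average weight vectors.

**Lemma 2.1** *If $\lambda=\frac1K\sum_{k=1}^K\lambda^k$ with all $\lambda^k>0$, then $\sigma_i(\lambda)\le\prod_k\sigma_i(\lambda^k)^{1/K}$.*

*Proof* We may assume $\sigma_i(\lambda)>0$. Let $Z$ have the columns $H_\lambda^{-1/2}u_j/\sqrt{\mu_j}$, where the $u_j$ are orthonormal eigenvectors of $B_i(\lambda)$ for its negative eigenvalues $-\mu_j$. Put $G=Z^TH_\lambda Z$ and $G_k=Z^TH_{\lambda^k}Z$. Then

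$$Z^TA_iZ=-I,\qquad\sigma_i(\lambda)=\operatorname{tr}G^{-1},\qquad G=\tfrac1K\sum_kG_k .$$

The matrix $W_k=H_{\lambda^k}^{1/2}ZG_k^{-1}Z^TH_{\lambda^k}^{1/2}$ is an orthogonal projector. Hence

$$\sigma_i(\lambda^k)\ge-\operatorname{tr}\big(B_i(\lambda^k)W_k\big)=\operatorname{tr}G_k^{-1}>0 .$$

The Cauchy–Schwarz inequality gives $(\operatorname{tr}G^{-1})^2\le\operatorname{tr}(G_k^{-1})\operatorname{tr}(G^{-1}G_kG^{-1})$. Therefore

$$\frac1K\sum_k\frac1{\sigma_i(\lambda^k)}\le\frac1K\sum_k\frac{\operatorname{tr}(G^{-1}G_kG^{-1})}{(\operatorname{tr}G^{-1})^2}=\frac1{\sigma_i(\lambda)} .$$

Thus $\sigma_i(\lambda)$ is at most the harmonic mean of the $\sigma_i(\lambda^k)$, and hence at most their geometric mean. □

We can now describe the centering method, which updates a point and a weight vector in turn.

**Algorithm 2.1** [*Alternating centering method (ACM)*]

- **Input:** A node.
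- **Step 0** Set $K=\lceil\log_2(2m\nu)\rceil$ and $\pi_i^1=1/m$ for all $i$.
- **Step 1** For $k=1,\dots,K$, solve the convex subproblem
$$\max_{x\in\mathcal F}\ \sum_i\pi_i^k\ln s_i(x). \tag{7}$$
If $\mathcal F=\emptyset$, report this and stop. Otherwise, let $a^k$ be a maximizer and set
$$\lambda_i^k=\pi_i^k/s_i(a^k),\qquad\pi_i^{k+1}=\lambda_i^k\sigma_i(\lambda^k)+1/m .$$
- **Step 2** Output $a=\frac1K\sum_{k=1}^Ka^k$, $\ \lambda=\frac1K\sum_{k=1}^K\lambda^k$ and $R=\frac1K\sum_{k=1}^K\sum_i\pi_i^k$.

**Theorem 2.2** *If $\mathcal F\ne\emptyset$, then the output of Algorithm 2.1 satisfies $a\in\mathcal F$, $\lambda>0$, and*

1. *$R\le256\,rh_\nu+1$;*
2. *$H_\lambda[x-a]\le4R$ for all $x\in\mathcal F$;*
3. *$\sigma_i(\lambda)\le2s_i(a)$ for all $i$.*

*Proof* The set $\mathcal F$ is convex and all weights are positive, so $a\in\mathcal F$ and $\lambda>0$. Statement 1 follows from Theorem 2.1.

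For Statement 2, the optimality of $a^k$ in (7) gives $\sum_i\lambda_i^k\nabla s_i(a^k)^T(x-a^k)\le0$ for all $x\in\mathcal F$. By concavity, $\sum_i\lambda_i^ks_i(x)\le\sum_i\pi_i^k$. Averaging over $k$ shows that $F=\sum_i\lambda_is_i$ satisfies $0<F\le R$ on $\mathcal F$. Its quadratic part is $-H_\lambda$, so

$$\tfrac14H_\lambda[x-a]=F\big(\tfrac{x+a}2\big)-\tfrac12\big(F(x)+F(a)\big)\le R .$$

For Statement 3, concavity gives $s_i(a)\ge\prod_ks_i(a^k)^{1/K}$. Step 1 gives $\sigma_i(\lambda^k)/s_i(a^k)\le\pi_i^{k+1}/\pi_i^k$. Together with Lemma 2.1 and the first claim of Theorem 2.1, these yield

$$\frac{\sigma_i(\lambda)}{s_i(a)}\le\Big(\frac{\pi_i^{K+1}}{\pi_i^1}\Big)^{1/K}\le(m\nu+1)^{1/K}\le2 .$$

This completes the proof. □

## 3 A new global optimization algorithm

In this section we construct the children of a node, show how to recover a solution from a sufficiently long branch, and estimate the complexity of the resulting algorithm.

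### 3.1 The branching rule

Let $(a,\lambda,R)$ be the output of ACM at a nonempty node, and abbreviate $H=H_\lambda$, $B_i=B_i(\lambda)$ and $\sigma_i=\sigma_i(\lambda)$. The matrices

$$N_i=H^{1/2}B_i^-H^{1/2}$$

satisfy $N_i\succeq0$ and $A_i+N_i\succeq0$.

We first write each nonzero $B_i^-$ in terms of unit vectors with equal weights. Let $\kappa$ be the power of two with $\nu\le\kappa<2\nu$, and let $(\omega_{jl})$ be a Hadamard matrix of order $\kappa$. Write $B_i^-=\sum_{l=1}^\kappa v_lv_l^T$ with mutually orthogonal vectors $v_l$, some of which may be zero. Put $g_{ij}=\sigma_i^{-1/2}\sum_l\omega_{jl}v_l$. Then

$$\|g_{ij}\|=1,\qquad B_i^-=\frac{\sigma_i}\kappa\sum_{j=1}^\kappa g_{ij}g_{ij}^T. \tag{8}$$

Let $\mathcal T$ be the set of points obtained by adding to $a$ at most $256R$ vectors of the form $\pm\frac18H^{-1/2}g_{ij}$, with repetitions allowed. Since $2m\kappa+1\le4m\nu$, we have

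$$|\mathcal T|\le(4m\nu)^{256R}. \tag{9}$$

For each $c\in\mathcal T$, define a *child* by

$$\begin{aligned}d_i'(x)&=\tfrac1{32}d_i(x)+N_i[x-c],\qquad\rho_i'=\tfrac1{16}s_i(a),\\ \mathcal F'&=\{x\in\mathcal F:\ d_i'(x)\le\rho_i',\ \ q_i(x)+d_i'(x)\le\rho_i'\ \ \forall i\}.\end{aligned} \tag{10}$$

The quadratic part of $q_i+d_i'$ is $A_i+N_i\succeq0$. Hence $\mathcal F'$ is convex, and the child is a node.

**Lemma 3.1** *Every solution $x^*$ of (4) that lies in $\mathcal F$ lies in the set $\mathcal F'$ of some child.*

*Proof* Start with $c=a$ and write $e=H^{1/2}(x^*-c)$. By Theorem 2.2, $\|e\|^2\le4R$. As long as $|g_{ij}^Te|>\frac18$ for some $i,j$, add $\frac18\operatorname{sign}(g_{ij}^Te)H^{-1/2}g_{ij}$ to $c$. Each such step decreases $\|e\|^2$ by $\frac14|g_{ij}^Te|-\frac1{64}>\frac1{64}$. The process therefore stops after at most $256R$ steps, at a point $c\in\mathcal T$.

At that point, (8) and Theorem 2.2 give

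$$N_i[x^*-c]=B_i^-[e]\le\frac{\sigma_i}{64}\le\frac{s_i(a)}{32}.$$

Since $d_i(x^*)\le\rho_i\le s_i(a)$, we get $d_i'(x^*)\le\rho_i'$. The remaining inequality in (10) follows from $q_i(x^*)\le0$. □

### 3.2 Recovering a solution from a branch

The numbers $\rho_i$ need not decrease along a branch. However, $\rho_i'$ can be large relative to $\rho_i$ only if the $i$th constraint has a large slack at the center. The next theorem uses that slack to pay for the later relaxation errors. It holds for every QCQP, whatever its aggregation index.

**Theorem 3.1** *Let $\mathcal F_0\supseteq\dots\supseteq\mathcal F_{T-1}\neq\emptyset$ be the sets along a branch that starts at the root, and let $a_0,\dots,a_{T-1}$ be their centers. Put*

$$y=\sum_{l=0}^{T-1}w_la_l,\qquad w_l=\frac{2^l}{2^T-1}. \tag{11}$$

*Then $y\in\mathcal X$ and $q_i(y)\le 8\rho_i^0/(2^T-1)$ for all $i$.*

*Proof* Fix $i$ and drop it from the notation. Let $D_l,s_l,\rho_l$ be the data at depth $l$, and put $\rho_T=s_{T-1}(a_{T-1})/16>0$. The definition of the slack and (10) give

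$$q(a_l)\le3\rho_l-s_l(a_l)=3\rho_l-16\rho_{l+1}. \tag{12}$$

Let $W_l=\sum_{k\ge l}w_k$ and $y_l=W_l^{-1}\sum_{k\ge l}w_ka_k$. The sets are convex and nested, so $y_l\in\mathcal F_l$. In particular, $y=y_0\in\mathcal X$.

For $l<T-1$ we have $y_l=\theta a_l+(1-\theta)y_{l+1}$ with $\theta=w_l/W_l$. Hence

$$q(y_l)=\theta q(a_l)+(1-\theta)q(y_{l+1})-\theta(1-\theta)Q[a_l-y_{l+1}].$$

Both $a_l$ and $y_{l+1}$ lie in $\mathcal F_l$. By (5), $-Q[a_l-y_{l+1}]\le D_l[a_l-y_{l+1}]\le4\rho_l$. Consequently,

$$W_lq(y_l)\le w_l\big(q(a_l)+4\rho_l\big)+W_{l+1}q(y_{l+1}).$$

Summing these inequalities, and using $y_{T-1}=a_{T-1}$ and (12), we obtain

$$q(y)\le\sum_{l=0}^{T-1}w_l(7\rho_l-16\rho_{l+1})\le\frac8{2^T-1}\sum_{l=0}^{T-1}\big(2^l\rho_l-2^{l+1}\rho_{l+1}\big)\le\frac{8\rho_0}{2^T-1}.$$

This completes the proof. □

### 3.3 The ACB algorithm

Combining alternating centering with branching gives the following method.

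**Algorithm 3.1** (*The ACB algorithm*)

- **Input:** System (4), the data (3), and $\epsilon\in(0,\frac12]$.
- **Step 0 (Initialization)** Set $T=\lceil\log_2(1+8/\epsilon)\rceil$. Let $\Omega$ consist of the root, at depth $0$.
- **Step 1 While** $\Omega\neq\emptyset$ **do**
  - **(S1.1) (Centering)** Remove a deepest node from $\Omega$ and run ACM on it. If its set is empty, discard it and go to the next iteration.
  - **(S1.2) (Termination)** If the node has depth $T-1$, output the point (11) of its branch and stop.
  - **(S1.3) (Branching)** Add the children (10) to $\Omega$.
- **Step 2** Report that (4) has no solution.

Every subproblem has the form (7), with at most $2mT$ convex quadratic constraints added to $\mathcal X$. The remaining work at a node consists of eigenvalue decompositions and the enumeration of its children.

**Theorem 3.2** *Algorithm 3.1 solves system (4) within $\epsilon$. The number of convex subproblems is at most*

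$$2\lceil\log_2(2m\nu)\rceil\,(4m\nu)^{256(256rh_\nu+1)(T-1)}=\epsilon^{-O(r\log(2\nu)\log(2m\nu))},$$

*and in particular at most $\epsilon^{-O(r\log^2(2mr))}$. The implied constants are absolute.*

*Proof* By Theorem 3.1 and the choice of $T$, a point returned in (S1.2) satisfies $q_i(y)\le\epsilon\rho_i^0$ for all $i$. If (4) has a solution, then by Lemma 3.1 it lies in a node at every depth, so Step 2 is not reached. This proves correctness.

By (9) and Theorem 2.2, each node has at most $\Gamma=(4m\nu)^{256(256rh_\nu+1)}$ children. The tree therefore has at most $2\Gamma^{T-1}$ nodes, each of which needs at most $K$ subproblems. Finally, $T=O(\log(1/\epsilon))$, $h_\nu=O(\log(2\nu))$ and $\nu\le r$. □

We now return to problem (1). Let $f^*$ be its optimal value, with $f^*=+\infty$ if it is infeasible.

**Corollary 3.1** *Suppose that an interval of length $\Delta$ containing $q_1(\mathcal X)$ is known. With $O(\log(2+\Delta/(\epsilon\rho_1^0)))$ runs of Algorithm 3.1, one can either prove that (1) is infeasible or find $y\in\mathcal X$ with*

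$$q_1(y)\le f^*+2\epsilon\rho_1^0,\qquad q_i(y)\le\epsilon\rho_i^0\quad(i=2,\dots,m).$$

*Proof* Replacing $q_1$ by $q_1-v$ changes neither $r$ nor the data (3). Let $[v_l,v_u]$ be the interval, and first run the algorithm with $v=v_u$. If it reports no solution, then (1) is infeasible.

Otherwise bisect, maintaining $v_l\le f^*$ together with a point $y$ returned for $v=v_u$. Once $v_u-v_l\le\epsilon\rho_1^0$, this point has the stated properties. □

Negative eigenvalues that arise only from a near cancellation can be ignored. For $\theta\in(0,1)$, let $r(\theta)\le r$ be the aggregation index of the matrices $Q_i+\theta C_i^TC_i$.

**Corollary 3.2** *The bound $\epsilon^{-O(r\log(2\nu)\log(2m\nu))}$ for solving (4) within $\epsilon$ remains valid with $r(\epsilon/2)$ in place of $r$.*

*Proof* Let $\theta=\epsilon/2$. Run Algorithm 3.1 with tolerance $\theta$ on the functions $\tilde q_i=q_i+\theta(d_i^0-\rho_i^0)$, using the penalties $(1-\theta)d_i^0$ and the same $\rho_i^0$. On $\mathcal X$ we have $\tilde q_i\le q_i\le\tilde q_i+\theta\rho_i^0$, so either outcome solves (4) within $\epsilon$. □

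## 4 A polynomial bound for constraints with a common metric

In this section we remove the dependence on $m$ under a stronger hypothesis. Suppose that we are given a matrix $C$ of arbitrary rank, matrices $G_i\succeq0$ and a number $p\ge1$ such that

$$Q_i+C^TG_iC\succeq C^TC,\qquad\operatorname{tr}G_i\le p\qquad(i=1,\dots,m). \tag{13}$$

Suppose also that $\|Cx-t^0\|^2\le\rho$ on $\mathcal X$, for given $t^0$ and $\rho>0$. If $\lambda$ lies in the unit simplex and $G=\sum_i\lambda_iG_i$, then $\sum_i\lambda_iQ_i\succeq C^T(I-G)C$. Hence (13) implies $r\le p$.

Condition (13) holds in the following cases.

- The model of [15], where $m=1$, satisfies it with $C=C_1$, $G_1=2I$ and $p=2r$.
- The matrices $I-2e_ie_i^T$ of Example 1.1 satisfy it with $C=I$ and $p=2$.
- Constraints $|h_i^Hw|^2\ge\gamma\|w\|^2+v$ with $\gamma>0$, which compare received and transmitted power in multicast beamforming (cf. [18]), satisfy it in real coordinates with $C=\sqrt\gamma\,I$ and $p=\max\{1,\,2\max_i\|h_i\|^2/\gamma\}$, for any number of users.

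The condition is strictly stronger than a bound on $r$. The forms $2x_0x_i$, $i=1,\dots,m$, have $r=1$. On the hyperplane $V=\{x_0=0\}$, condition (13) gives $G_i[Cz]\ge\|Cz\|^2$, so $p\ge\dim CV$. If $z\in V$ and $Cz=0$, then (13) forces $Q_iz=0$ for all $i$, and so $z=0$. Thus $p\ge m$.

The algorithm uses a min–max version of the alternating subproblem of [15]:

$$v(t)=\min_{x\in\mathcal X}\ \max_i\ \{q_i(x)+G_i[Cx-t]\}. \tag{14}$$

This problem is convex, and we assume that the solver also returns optimal multipliers $\lambda$ in the unit simplex.

**Algorithm 4.1** (*Common-metric search*)

- **Step 0** Set $\rho_k=\rho(1-\frac1{4p})^k$ and $T=\lceil4p\ln(p/\epsilon)\rceil$. Let $\Omega=\{(t^0,0)\}$.
- **Step 1 While** $\Omega\ne\emptyset$ **do**
  - **(S1.1)** Remove a pair $(t,k)$ from $\Omega$ and solve (14), obtaining a minimizer $a$ and multipliers $\lambda$. If $v(t)\le\epsilon\rho$, output $a$ and stop.
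  - **(S1.2)** If $k<T$, add $(Ca,k+1)$ to $\Omega$. Also add the pairs $(t\pm\sqrt{\rho_k/(4p)}\,g,\ k+1)$, where $g$ runs over those vectors in an orthonormal eigenbasis of $G=\sum_i\lambda_iG_i$ whose eigenvalues exceed $\frac14$.
- **Step 2** Report that (4) has no solution.

**Theorem 4.1** *Assume (13) and let $\epsilon\in(0,\frac12]$. Algorithm 4.1 either reports correctly that (4) has no solution or returns $a\in\mathcal X$ with $q_i(a)\le\epsilon\rho$ for all $i$. It solves at most $2(8p+1)^T=(p/\epsilon)^{O(p\log(2p))}$ subproblems (14).*

*Proof* Since $\operatorname{tr}G\le p$, fewer than $4p$ eigenvalues of $G$ exceed $\frac14$, which gives the count. A returned point satisfies $q_i(a)\le v(t)\le\epsilon\rho$.

Let $x^*$ solve (4), and call $(t,k)$ *good* if $e=Cx^*-t$ satisfies $\|e\|^2\le\rho_k$. The initial pair is good. The Lagrangian of (14) has quadratic part at least $C^TC$ and attains its minimum $v(t)$ over $\mathcal X$ at $a$. Evaluating it at $x^*$ gives

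$$v(t)+\|Cx^*-Ca\|^2\le G[e]. \tag{15}$$

Suppose that the algorithm does not stop at a good pair $(t,k)$. Then $\epsilon\rho<v(t)\le p\rho_k$, so $k<T$. If $G[e]\le\rho_k/2$, then (15) shows that $(Ca,k+1)$ is good.

Otherwise, the eigenvalues exceeding $\frac14$ contribute more than $\rho_k/4$ to $G[e]$. Their sum is at most $p$, so one of their eigenvectors satisfies $(g^Te)^2>\rho_k/(4p)$. The corresponding move, with the sign of $g^Te$, decreases $\|e\|^2$ by at least $\rho_k/(4p)$ and so produces a good pair.

Thus $\Omega$ contains a good pair until the algorithm stops, and Step 2 is not reached. □

## 5 A lower bound on the number of convex subproblems

We now show that the dependence on $r$ is unavoidable for every family of Hessians. The algorithm knows the functions $q_i$ and the data (3), and it learns about $\mathcal X$ only through *convex queries*. A query is a lower semi-continuous convex function $\psi$ with values in $\mathbb R\cup\{+\infty\}$. The answer is some minimizer of $\psi$ over $\mathcal X$, or the statement that $\psi=+\infty$ on $\mathcal X$. Subproblem (7), together with its quadratic constraints, is such a query.

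**Theorem 5.1** *Let $Q_1,\dots,Q_m$ be symmetric matrices with $\nu\ge1$, let $\theta\in(0,1)$, and put $k=r(\theta)$. Consider the functions $q_i(x,\tau)=Q_i[x]-\tau_i$ on $\mathbb R^n\times\mathbb R^m$. There are data $t_i,\rho_i^0$ with the following property. Every deterministic algorithm that solves (4) within $\epsilon$, for all nonempty compact convex sets $\mathcal X$ satisfying (3), needs at least*

$$\Big(\frac{\theta}{4k\epsilon}\Big)^{k/2}$$

*convex queries in the worst case.*

*Proof* Put $D_i=C_i^TC_i$. Choose $\lambda\ge0$ and $U\in\mathbb R^{n\times k}$ such that $\sum_i\lambda_iU^T(Q_i+\theta D_i)U\prec0$. After a change of basis we may assume $\sum_i\lambda_iU^TQ_iU=-I$. Then $\sum_i\lambda_i\operatorname{tr}(U^TD_iU)<k/\theta$. Take $t_i=0$ and $\rho_i^0>\operatorname{tr}(U^TD_iU)$ with $\sum_i\lambda_i\rho_i^0<k/\theta$.

Let $\alpha=k\epsilon/\theta$ and define

$$\mathcal X_0=\{(Uy,\tau):\ \|y\|\le1,\ \|\tau\|_\infty\le b,\ \lambda^T\tau+\|y\|^2+\alpha\le0\}.$$

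Here $b$ is large enough that $\mathcal X_0\ne\emptyset$ and $|Q_i[Uy]|\le b$ whenever $\|y\|\le1$. On $\mathcal X_0$ we have

$$\sum_i\lambda_iq_i=-\|y\|^2-\lambda^T\tau\ge\alpha>\epsilon\sum_i\lambda_i\rho_i^0 .$$

On this set, the algorithm must therefore report that there is no solution.

Let $\mathcal U$ be a maximal subset of the unit ball of $\mathbb R^k$ with pairwise distances at least $2\sqrt\alpha$. A volume comparison gives $|\mathcal U|\ge(4\alpha)^{-k/2}$. For $u\in\mathcal U$, put

$$z_u=\big(Uu,\ (Q_i[Uu])_{i=1}^m\big),\qquad\mathcal X_u=\operatorname{conv}(\mathcal X_0\cup\{z_u\}).$$

All these sets satisfy (3), and $z_u$ solves (4) on $\mathcal X_u$. For $u\ne u'$ in $\mathcal U$, the midpoint of $z_u$ and $z_{u'}$ satisfies $\lambda^T\tau+\|y\|^2=-\|u-u'\|^2/4\le-\alpha$, so it lies in $\mathcal X_0$.

Answer every query $\psi$ according to $\mathcal X_0$. The set $\mathcal W=\{\psi<\min_{\mathcal X_0}\psi\}$ is convex and disjoint from $\mathcal X_0$. The answer is also valid for $\mathcal X_u$ unless $\mathcal W$ meets $\mathcal X_u$.

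We claim that $\mathcal W$ meets at most one $\mathcal X_u$. Otherwise it contains points $(1-\xi)z+\xi z_u$ and $(1-\xi')z'+\xi'z_{u'}$ with $u\neq u'$, $z,z'\in\mathcal X_0$ and $\xi,\xi'\in(0,1]$. Their average with weights proportional to $\xi'$ and $\xi$ is a convex combination of $z$, $z'$ and the midpoint of $z_u$ and $z_{u'}$. It therefore lies in $\mathcal W\cap\mathcal X_0$, a contradiction.

After fewer than $|\mathcal U|$ queries, all the answers are valid for some $\mathcal X_u$. On that set, the report that there is no solution is wrong. □

For a fixed family, $r(\theta)=r$ for all sufficiently small $\theta$, because negative definiteness is an open condition. Variables that enter linearly do not change the index. Theorems 3.2 and 5.1 thus give the following result.

**Corollary 5.1** *Fix $Q_1,\dots,Q_m$ with aggregation index $r\ge1$, and allow additional variables that enter the $q_i$ linearly. As $\epsilon\to0$, the worst-case number of convex queries that a deterministic algorithm needs to solve (4) within $\epsilon$ is at least $\Omega(\epsilon^{-r/2})$ and at most $\epsilon^{-O(r\log^2(2mr))}$. The constant in $\Omega$ depends on the family.*

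There is also a version with no family-dependent constant. For $\theta\le\frac14$ and $k=r(\theta)$, Corollary 3.2 reaches tolerance $2\theta$ with $\theta^{-O(k\log^2(2mk))}$ queries. By Theorem 5.1, tolerance $\theta^2/(4k)$ requires at least $\theta^{-k/2}$ queries.

## 6 Conclusions

We have shown that the tractability of quadratic programs with a few negative eigenvalues extends to non-convex quadratic constraints, provided that the eigenvalues are counted for aggregations and the constraints are met within a tolerance. No common low-dimensional negative subspace is needed. In the convex query model, the aggregation index determines the exponent of $1/\epsilon$ up to a factor $O(\log^2(2mr))$ for every family of Hessians.

Several questions remain. For fixed $r$, the general bound is quasi-polynomial in $m$ and $1/\epsilon$ jointly, and we obtain a polynomial bound only under condition (13). We do not know whether the factor $\log m$ can be removed from the exponent in general. The constants in Theorem 3.2 are far too large for Algorithm 3.1 to be run as stated, and we have carried out neither numerical experiments nor a bit-complexity analysis. Since Theorem 3.1 holds for every QCQP, it would be interesting to test averaging along a branch as a way of finding feasible points in existing solvers.
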